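# The last iterate of a spectral gradient projection method for constrained monotone equations has a convergence exponent of order 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral gradient projection method of Liu and Duan for constrained equations converges linearly under a local error bound. In this paper, we ask how fast the residual at the current iterate decreases without an error bound, and we show that the answer depends on the dimension. Let $F$ be monotone and $L$-Lipschitz on $R^n$, and let its nearest zero in the closed convex feasible set lie at distance $D$ from the initial point. We prove that $\|F(x_N)\|\le KDN^{-c/n}$, where $K,c>0$ depend only on $L$ and the parameters of the method. The order $1/n$ is sharp. On the nonnegative orthant and on the unit cube, for every prescribed sequence of initial step sizes and every sufficiently large $N$, there is a problem with $\|F(x_0)\|\le DN^{-1/2}$ and $\|F(x_N)\|\ge DN^{-1200/n}$. On a ball and on the whole space, in contrast, a positive exponent independent of $n$ is guaranteed.

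**Keywords:** constrained equations; spectral gradient method; projection method; last iterate; worst-case rate

## 1 Introduction

This paper deals with the constrained equations

$$F(x^*)=0\quad\text{subject to}\quad x^*\in C, \tag{1}$$

where $F:R^n\to R^n$ is monotone and Lipschitz continuous and $C\subseteq R^n$ is closed and convex. Large problems of this kind are often solved by the hyperplane projection technique of Solodov and Svaiter [1], which Wang *et al.* [2] adapted to constraints. It is especially cheap when $C$ is an orthant, a box or a ball.

Zhang and Zhou [3] and Yu *et al.* [4] combined this technique with the spectral step of Barzilai and Borwein [5]. Liu and Duan [6] introduced new line searches and a relax factor, and obtained a linear rate under a local error bound. For later frameworks and variants, see [7, 8]. Without an error bound, the available estimate is $\min_{k\le N}\|F(x_k)\|=O(N^{-1/2})$; see [9] for a recent version and [10] for the related hybrid proximal extragradient method. It gives no rate at the iterate $x_N$ itself.

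For the extragradient method this gap has been closed. Golowich *et al.* [11], under an extra smoothness assumption, and Gorbunov *et al.* [12], without it, proved the last-iterate rate $O(N^{-1/2})$ for unconstrained equations. Cai *et al.* [13] proved the same rate for variational inequalities. These bounds do not depend on $n$, but they do not apply to (1). The methods in [13] project the trial point, and the residual measured there can vanish where $F$ does not: take a quarter turn of the plane for $F$ and a line through the origin for $C$. The method in [6] leaves its trial point unprojected. Does its last iterate have a polynomial rate, and if so, with what exponent?

In this paper, we determine the order of that exponent for Algorithm 2.2 of [6], the one of its two methods that does not require strong monotonicity. Fix $L$ and the parameters. Let $p_n$ be the supremum of the numbers $p$ for which $\|F(x_N)\|=O(DN^{-p})$ uniformly over all solvable problems (1) in $R^n$ with Lipschitz constant at most $L$. Here $D$ is the initial distance to the solution set. We prove that

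$$\frac cn\le p_n\le\frac{1200}{n},$$

where $c>0$ is independent of $n$. Thus a polynomial rate holds in every dimension, but no polynomial rate holds in all dimensions at once. The slow examples exist on orthants and cubes, whereas on balls the exponent stays bounded away from zero. We are not aware of an earlier last-iterate rate for this method without an error bound or a similar condition.

Our analysis uses three known ideas. The comparison of an iteration with a contraction semigroup follows Kobayashi [14]. The recurrence of bounded trajectories of such semigroups goes back to Dafermos and Slemrod [15]. Estimating a last iterate through longer and longer final segments is familiar from subgradient methods [16, 17]. To these we add a volume argument that makes the recurrence quantitative, and a construction of slow problems.

In Section 2, we recall the method and prove a comparison lemma. Section 3 establishes the convergence rates, and Section 4 constructs the slow problems. Section 5 contains some closing remarks.

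## 2 Algorithm and convergence analysis

Let $\|\cdot\|$ be the Euclidean norm, $P_C$ the projection onto $C$, and $N_C$ the normal cone. We make the following assumptions.

(A1) The solution set $C^*$ of (1) is nonempty.

(A2) $F$ is monotone on $R^n$.

(A3) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

In [6], the last two are stated on $C$. We impose them on $R^n$ because the trial points may leave $C$.

**Algorithm 2.1** (Algorithm 2.2 of [6])

Step 0. Choose $x_0\in C$, $\rho,r\in(0,1)$, $0<\sigma<r^2/(L+r)$, $\gamma\in(0,2)$ and $0<\beta_{\min}<\beta_{\max}$. Put $\beta_0=1$ and $k=0$.

Step 1. Stop if $F(x_k)=0$.

Step 2. Put $d_k=-\vartheta_kF(x_k)$, where $\vartheta_0=1$ and, for $k\ge1$,

$$\vartheta_k=\frac{\|x_k-x_{k-1}\|^2}{\langle F(x_k)-F(x_{k-1}),x_k-x_{k-1}\rangle+r\|x_k-x_{k-1}\|^2}. \tag{2}$$

Step 3. Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the first of $\beta_k,\beta_k\rho,\beta_k\rho^2,\dots$ for which

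$$-\langle F(z_k),d_k\rangle\ge\sigma\|d_k\|^2. \tag{3}$$

Step 4. Put

$$x_{k+1}=P_C[x_k-\tau_kF(z_k)],\qquad \tau_k=\gamma\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}. \tag{4}$$

Choose $\beta_{k+1}\in[\beta_{\min},\beta_{\max}]$, increase $k$ by one and return to Step 1.

If the method stops, we regard the sequence as constant from then on. We write

$$a_k=\|F(x_k)\|,\quad D=\operatorname{dist}(x_0,C^*),\quad t_-=\min\{1,\beta_{\min}/(L+r)\},\quad t_+=\max\{1,\beta_{\max}/r\}.$$

In Sections 2 and 3, a *constant* is a positive number depending only on $L$ and the parameters, and never on $n$. The letter $K$ denotes a constant that may change from line to line.

**Lemma 2.1** *There are constants $\mu_1,\mu_2$ such that*

$$\langle F(z_k),x_k-z_k\rangle\ge\mu_1a_k^2,\qquad \|x_k-z_k\|\le\mu_2a_k. \tag{5}$$

*Proof* By (A2) and (A3), $1/(L+r)\le\vartheta_k\le1/r$ for $k\ge1$. Hence $\beta_k\vartheta_k\in[t_-,t_+]$ and $\sigma\vartheta_k<r/(L+r)$ for all $k$. For $z=x_k-tF(x_k)$ we have $\langle F(z),F(x_k)\rangle\ge(1-Lt)a_k^2$. So (3) holds at $z$ whenever $t\le1/(L+r)$. Therefore $t_k=\alpha_k\vartheta_k$ lies between $\min\{t_-,\rho/(L+r)\}$ and $t_+$. Finally, $\|x_k-z_k\|=t_ka_k$, and (3) gives $\langle F(z_k),x_k-z_k\rangle\ge\sigma t_k\vartheta_ka_k^2$. □

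From (5) and (A3), $(\mu_1/\mu_2)a_k\le\|F(z_k)\|\le(1+L\mu_2)a_k$. Consequently, there are constants $\tau_{\min},\tau_{\max},A$ with

$$\tau_{\min}\le\tau_k\le\tau_{\max},\qquad \gamma(2-\gamma)\frac{\langle F(z_k),x_k-z_k\rangle^2}{\|F(z_k)\|^2}\ge Aa_k^2. \tag{6}$$

**Remark 2.1** The rest of this section and Section 3 use no property of the method other than (4) and (5). So they also cover directions with $\langle F(x_k),d_k\rangle\le-\kappa_1a_k^2$ and $\|d_k\|\le\kappa_2a_k$, combined with backtracking on the test $-\langle F(z_k),d_k\rangle\ge\sigma\alpha_k\|d_k\|^2$. Every step size up to $\kappa_1/((L+\sigma)\kappa_2^2)$ passes this test, and (5) follows.

We now introduce the curves with which the iterates will be compared. Let $G=F\circ(I+F)^{-1}$ be the Yosida approximation of $F$. It is defined on $R^n$ and satisfies [18, Chapter 23]

$$G(z+F(z))=F(z),\qquad \|G(x)\|\le\|F(x)\|,\qquad \langle G(x)-G(y),x-y\rangle\ge\|G(x)-G(y)\|^2. \tag{7}$$

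The operator $G+N_C$ is maximal monotone with domain $C$. By [19, Theorem 3.1], each point of $C$ is the starting point of a unique Lipschitz curve $y$ in $C$ such that, for almost every $s$,

$$-y'(s)=G(y(s))+\nu(s),\qquad \nu(s)\in N_C(y(s)).$$

Moreover, $\|y'(s)\|$ is almost everywhere the least norm in $G(y(s))+N_C(y(s))$, and this least norm is nonincreasing. We call such a curve a *trajectory*. Time shifts of trajectories are trajectories, and each $x^*\in C^*$ is a constant trajectory. We shall use two consequences.

(T1) If $y$ starts at $x$, then $\|y'(s)\|\le\min\{\|G(y(s))\|,\|F(x)\|\}$ almost everywhere.

(T2) The distance between two trajectories is nonincreasing in time.

Attach to $x_k$ the time $s_k=\tau_0+\dots+\tau_{k-1}$.

**Lemma 2.2** *Let $y$ be a trajectory defined on $[s_k,s_{k+1}]$, and put*

$$E_k=\|x_k-y(s_k)\|^2,\qquad U_k=\int_{s_k}^{s_{k+1}}\|G(y(s))\|^2\,ds.$$

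*Then $E_{k+1}\le E_k-Aa_k^2-2U_k+Ka_k\sqrt{U_k}$. In particular, there is a constant $B$ such that*

$$E_{k+1}+U_k\le E_k+Ba_k^2, \tag{8}$$

$$E_{k+1}+\tfrac A2a_k^2\le E_k+BU_k. \tag{9}$$

*Proof* Write $h=F(z_k)$, $\bar y=y(s_k)$, $y=y(s)$ and $g=G(y)$. Since $P_C$ is nonexpansive, (4) and (6) give

$$\|x_{k+1}-\bar y\|^2\le\|x_k-\tau_kh-\bar y\|^2\le E_k-Aa_k^2-2\tau_k\langle h,z_k-\bar y\rangle.$$

Since $x_{k+1}\in C$, we also have $\frac{d}{ds}\|x_{k+1}-y\|^2\le2\langle g,x_{k+1}-y\rangle$. Hence

$$E_{k+1}\le E_k-Aa_k^2+2\int_{s_k}^{s_{k+1}}\big(\langle g,x_{k+1}-y\rangle-\langle h,z_k-\bar y\rangle\big)\,ds.$$

Applying (7) to the points $z_k+h$ and $y$ yields $\langle h-g,z_k-y\rangle\ge\|g\|^2-\langle g,h\rangle$. So the integrand is at most

$$-\|g\|^2+\langle g,h+x_{k+1}-z_k\rangle+\|h\|\,\|y-\bar y\|.$$

By (4)–(6), $\|h\|+\|x_{k+1}-z_k\|\le Ka_k$. By (T1), $\|y-\bar y\|\le\int_{s_k}^{s_{k+1}}\|g\|\,ds\le\sqrt{\tau_kU_k}$. Integration proves the first assertion, and Young's inequality gives (8) and (9). □

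Let $x^*$ be the solution nearest to $x_0$. Taking $y\equiv x^*$ in Lemma 2.2, we recover the standard estimates

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-Aa_k^2,\qquad \|x_k-x^*\|\le D,\qquad \sum_ka_k^2\le D^2/A. \tag{10}$$

In particular, $x_{k+1}\ne x_k$ when $a_k>0$, so (2) is well defined.

## 3 Convergence rate

Fix $N\ge1$ with $a_N>0$. For $1\le m\le N+1$, define

$$S(m)=\sum_{k=N-m+1}^Na_k^2,\qquad V(m)=\left(\frac{\operatorname{vol}\bigcup_{k=N-m+1}^N\mathbb B\big(x_k,\sqrt{S(m)}\big)}{\operatorname{vol}\mathbb B(0,1)}\right)^{1/n},$$

where $\mathbb B(x,t)$ is the closed ball with center $x$ and radius $t$. Both quantities are nondecreasing in $m$, and (10) gives

$$\sqrt{S(m)}\le V(m)\le D+\sqrt{S(m)},\qquad S(m)\le D^2/A. \tag{11}$$

The next lemma shows that at least one of them grows by a fixed factor when the final segment is made sufficiently longer.

**Lemma 3.1** *There are constants $\varepsilon\in(0,1]$ and $W_0\in\{2,3,\dots\}$ with the following property. If $W=W_0^n$, $Wm\le N+1$ and $S(Wm)\le(1+\varepsilon)S(m)$, then $V(Wm)\ge2V(m)$.*

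*Proof* Choose $\varepsilon\in(0,1]$ so small that

$$B^2\varepsilon\le A/4,\qquad \sqrt{B\varepsilon}\le\sqrt A/4,\qquad (1+\sqrt{\tau_{\max}})\sqrt{B\varepsilon}\le1/2.$$

Put $\kappa=\min\{1,\sqrt A/4\}$, and choose integers $H_0\ge4(2+\sqrt{2B})/\kappa$ and $W_0\ge1+2H_0\tau_{\max}/\tau_{\min}$. Write

$$H=H_0^n,\quad \delta=\sqrt{S(m)},\quad j=N-Wm+1,\quad i=N-m+1,\quad T=s_{N+1}-s_i.$$

Then $s_i-s_j\ge\tau_{\min}(W-1)m\ge2HT$.

Let $y$ be the trajectory with $y(s_j)=x_j$. Since $\sum_{k=j}^{i-1}a_k^2\le\varepsilon\delta^2$, summing (8) gives

$$\int_{s_j}^{s_i}\|G(y)\|^2ds\le B\varepsilon\delta^2,\qquad E_k\le B\varepsilon\delta^2\ \ (j\le k\le i),\qquad E_k\le2B\delta^2\ \ (i\le k\le N). \tag{12}$$

By (T1) and the choice of $\varepsilon$, each point of $y([s_j,s_i])$ lies within $\delta/2$ of one of $x_j,\dots,x_i$.

We first show that $y$ cannot come back close to an earlier position. Let $T\le T'\le s_i-s_j$. Apply (9) to the shifted trajectory $y(\cdot-T')$ and sum over $k=i,\dots,N$. This uses $y$ only on $[s_j,s_i]$, so (12) gives

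$$\tfrac A2\delta^2\le\|x_i-y(s_i-T')\|^2+B^2\varepsilon\delta^2.$$

Thus $\|x_i-y(s_i-T')\|\ge\sqrt A\,\delta/2$, and hence $\|y(s_i)-y(s_i-T')\|\ge\kappa\delta$. By (T2), $\|y(s)-y(s-T')\|$ is nonincreasing in $s$. Therefore

$$\|y(s)-y(s')\|\ge\kappa\delta\quad\text{whenever } s,s'\in[s_j,s_i]\text{ and }|s-s'|\ge T. \tag{13}$$

Now take a maximal family $y(s^{(1)}),\dots,y(s^{(q)})$, with $s^{(e)}\in[s_i,s_i+T]$, whose mutual distances are at least $\kappa\delta$. By maximality and (12), each of $x_i,\dots,x_N$ is within $(1+\sqrt{2B})\delta$ of a member of this family. Hence

$$V(m)^n\le q\big((2+\sqrt{2B})\delta\big)^n.$$

Consider next the $Hq$ points

$$y\big(s^{(e)}-(2l+1)T\big),\qquad 1\le e\le q,\quad 0\le l<H.$$

Their times lie in $[s_j,s_i]$. Two of them with the same $l$ are at least $\kappa\delta$ apart by (T2). Two with different $l$ are at least $\kappa\delta$ apart by (13). The open balls of radius $\kappa\delta/2$ around these points are therefore disjoint, and they lie in the union that defines $V(Wm)$. Thus $V(Wm)^n\ge Hq(\kappa\delta/2)^n$. The choice of $H_0$ now gives $V(Wm)\ge2V(m)$. □

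**Theorem 3.1** *Suppose that (A1)–(A3) hold. There are constants $K$ and $c\le1/4$, independent of $n$, $C$ and $F$, such that Algorithm 2.1 satisfies*

$$\|F(x_N)\|\le KDN^{-c/n}\quad\text{for all }N\ge1.$$

*Proof* We may assume that $a_N>0$. Put $\Phi(m)=\sqrt{S(m)}\,V(m)$. Both factors are nondecreasing, so Lemma 3.1 gives $\Phi(Wm)\ge\sqrt{1+\varepsilon}\,\Phi(m)$ whenever $Wm\le N+1$. By (11), $\Phi(1)\ge a_N^2$ and $\Phi(m)\le KD^2$. Hence

$$a_N^2\le KD^2(1+\varepsilon)^{-\frac12\lfloor\ln(N+1)/(n\ln W_0)\rfloor}.$$

The assertion follows with $c=\ln(1+\varepsilon)/(4\ln W_0)$. □

The theorem also limits how far a small residual can rise again.

**Corollary 3.1** *Suppose that (A1)–(A3) hold and $\|F(x_0)\|\le\epsilon D$ with $0<\epsilon\le1$. Then $\|F(x_N)\|\le KD\epsilon^{c/(2n)}$ for all $N$.*

*Proof* For $N\ge\epsilon^{-1/2}$ this follows from Theorem 3.1. For smaller $N$ with $a_N>0$, let $y$ start at $x_0$. By (7), (T1) and (T2),

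$$\|G(y)\|^2\le\langle G(y)+\nu,y-x^*\rangle\le a_0D\le\epsilon D^2.$$

Summing (9) gives $a_N^2\le K(N+1)\epsilon D^2\le K\epsilon^{1/2}D^2$. □

For two common feasible sets, the dimension can be removed from the exponent.

**Theorem 3.2** *Suppose that (A1)–(A3) hold. There are constants $K,c'$, independent of $n$, such that $\|F(x_N)\|\le KRN^{-c'}$ for $N\ge1$ if $C$ is a Euclidean ball of radius $R$. If $C=R^n$, the same bound holds with $D$ in place of $R$.*

*Proof* Let $C$ be a ball, so that $D\le2R$, and assume that $a_N>0$. Let $y$ be the trajectory with $y(s_j)=x_j$, and put $\zeta(s)=\|y(s)-x^*\|$. A normal vector to the ball satisfies $\langle\nu,y-x^*\rangle\ge\|\nu\|\zeta^2/(2R)$, and $\langle G(y),y-x^*\rangle\ge0$. Together with (T1), this gives

$$\|\nu\|\zeta\le-2R\zeta'\le2Ra_j.$$

Also $\|\nu\|\le2\|G(y)\|\le2\zeta$. Hence $\|\nu\|^2\le-4R\zeta'\min\{1,Ra_j/\zeta^2\}$, and

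$$\int_{s_j}^\infty\|\nu\|^2ds\le4R\int_0^\infty\min\{1,Ra_j/t^2\}\,dt=8R^{3/2}a_j^{1/2}.$$

Since $\|G(y)\|\le a_j+\|\nu\|$, summing (9) yields

$$\sum_{k=j}^Na_k^2\le K(N+1-j)a_j^2+KR^{3/2}a_j^{1/2}.$$

If $2m\le N+1$, there is an index $j\in(N-2m,N-m]$ with $a_j^2\le(S(2m)-S(m))/m\le KR^2/m$. For this index we obtain $S(m)\le K(S(2m)-S(m))+KR^2m^{-1/4}$. Thus

$$S(m)\le\theta S(2m)+KR^2m^{-1/4}$$

for a constant $\theta<1$. Starting from $m=\lceil\sqrt N\rceil$, this inequality can be iterated at least $\frac12\log_2N-2$ times. It follows that

$$a_N^2\le KR^2\big(\theta^{\frac12\log_2N}+N^{-1/8}\big).$$

If $C=R^n$, then $\nu=0$, and the same argument applies without the term $m^{-1/4}$. □

## 4 Worst-case examples

In this section, we show that the order $1/n$ in Theorem 3.1 is attained. The example is a chain of blocks that rotate faster and faster. Each block stays below a threshold until shortly before iteration $N$. On crossing it, the block creates a residual normal to $C$ in the next block. This pushes the trial point far enough outside $C$ to amplify the rotation there.

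Fix $n$, the parameters, and a sequence $\beta_1,\beta_2,\dots$ in $[\beta_{\min},\beta_{\max}]$. Throughout this section $N$ is sufficiently large. The constants $K,c_1$, the symbols $O$ and $o$, and the threshold for $N$ may now depend on $n$ as well as on $L$ and the parameters.

Put $\tau_-=2\gamma t_-/3$ and $\tau_+=4\gamma t_+/3$, and choose $\ell>0$ with

$$4\ell\le L,\qquad 4\ell t_+\le\min\{1/4,\ L/(L+r)\}. \tag{14}$$

Let $J$ be the largest integer $J\ge0$ with $256\cdot2^{J/2}\le n$, or $J=0$ if there is none. In both cases $2^{-J/2}\le363/n$. For $0\le j\le J$, define

$$\omega_j=N^{-2^{-j}},\qquad \eta_j=N^{-2^{-(j+J)/2}/8}.$$

Put $\delta_0=1$ and, for $1\le j\le J$,

$$b_j=\frac{\omega_j}{\eta_{j-1}^2},\qquad \delta_j=\eta_{j-1}^5\delta_{j-1},\qquad Q_j=\eta_j^{-1/3},\qquad n_j=2+\lfloor24\cdot2^{(J-j)/2}\rfloor.$$

These numbers satisfy

$$\omega_j^2=\omega_{j-1},\qquad \omega_j^{1/8}\le\eta_j=o(1),\qquad b_j^2\le\omega_j=o(b_j),\qquad \omega_jQ_j^{n_j-1}\to\infty. \tag{15}$$

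**Problem 1** The variable $x$ consists of a scalar $u_0$ and of blocks $(u_j,w_j,v_j)\in\mathbb C^{n_j}\times\mathbb C^{n_j}\times R$ for $1\le j\le J$. Complex spaces are regarded as real Euclidean spaces. The number of real coordinates is

$$1+\sum_{j=1}^J(4n_j+1)\le1+105\sum_{j=1}^J2^{(J-j)/2}\le n.$$

We add coordinates on which $F$ vanishes until the dimension is $n$. They stay zero throughout.

In block $j$, with the index $j$ suppressed, define

$$M=\mathrm i\operatorname{diag}(1,Q^{-1},\dots,Q^{1-n_j}),\qquad p=n_j^{-1/2}(1,\dots,1),\qquad q(u)=\big(\langle p,u\rangle-(1-2\eta)\delta\big)_+,$$

$$\Psi(u,w,v)=\frac\ell2\operatorname{dist}^2\Big(\big(w+\tfrac{4b}{\ell}u,\ v\big),\ \Gamma\Big),\qquad \Gamma=\{(w,v)\mid\|w\|\le-v\}.$$

With $q_j=q_j(u_j)$ for $j\ge1$, $q_0=u_0$ and $v_0=0$, the input of block $j$ is

$$\varphi_j(x)=\omega_0u_0+\eta_{j-1}\sqrt{\omega_{j-1}}\,(q_{j-1}-v_{j-1}).$$

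The $u_0$-component of $F$ is $\omega_0u_0$, and the components in block $j$ are

$$\begin{aligned}F^u&=\omega Mu+\eta\omega\,q(u)p+bw+\nabla_u\Psi,\\ F^w&=-bu+\nabla_w\Psi,\\ F^v&=\ell v+\varphi_j(x)+\nabla_v\Psi.\end{aligned} \tag{16}$$

Let $X$ be the subspace on which all $w_j$ and $v_j$ vanish. We fix any orthonormal basis of $X$. In each $(w_j,v_j)$-space we fix an orthonormal basis in which all coordinates of $(0,1)$ equal $(2n_j+1)^{-1/2}$. The coordinates in these last bases are called *normal*. Notice that $(w_j,v_j)$ has nonnegative normal coordinates if $v_j\ge\sqrt n\,\|w_j\|$.

**Lemma 4.1** *The mapping $F$ is monotone and $4\ell$-Lipschitz on $R^n$, and $F(0)=0$.*

*Proof* Clearly $F(0)=0$. The function $\Psi$ is convex, and its gradient is $\ell(1+16b^2/\ell^2)$-Lipschitz. The terms $\ell v$ contribute $\ell$ to the Lipschitz constant, and all other terms contribute $o(1)$.

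Let $\Delta$ denote differences between two points. Put $e_0=\sqrt{\omega_0}|\Delta u_0|$ and $e_j=\sqrt{\eta_j\omega_j}|\Delta q_j|$ for $j\ge1$. The term $\omega Mu$ and the coupling $(bw,-bu)$ are skew, and $\Delta q\,\langle p,\Delta u\rangle\ge(\Delta q)^2$. Hence

$$\langle\Delta F,\Delta x\rangle\ge\sum_{j=0}^Je_j^2+\sum_{j=1}^J\big(\ell|\Delta v_j|^2-|\Delta\varphi_j||\Delta v_j|\big).$$

Since $|\Delta\varphi_j|\le o(1)(e_0+e_{j-1}+|\Delta v_{j-1}|)$, the right-hand side is nonnegative. □

Put $\Lambda=\max\{8/(\ell t_-),8\sqrt n\}$. We call $x\in X$ *admissible* if $u_0>0$ and $\varphi_j(x)\ge\Lambda b_j\|u_j\|$ for $1\le j\le J$.

**Lemma 4.2** *Let $x$ be admissible, $t\in[t_-,t_+]$, $\tau\in[\tau_-,\tau_+]$ and $z=x-tF(x)$. Then the normal coordinates of $F(z)$ are nonnegative. In each block, the $u$-component of $x-\tau F(z)$ is $\Pi u+e$, where*

$$\Pi=(1+\tau tb^2)I-\tau\omega(1-8tb^2/\ell)M+\tau t\omega^2M^2, \tag{17}$$

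$$\|e\|\le K\eta\omega\big(\langle p,u\rangle+K\omega\|u\|-(1-2\eta)\delta\big)_+. \tag{18}$$

*Proof* The projection of $(w,0)$ onto $\Gamma$ is $(w/2,-\|w\|/2)$. So, for $x\in X$, (16) becomes

$$F^u(x)=\omega Mu+\eta\omega q(u)p+\frac{8b^2}{\ell}u,\qquad F^w(x)=bu,\qquad F^v(x)=\varphi_j(x)+2b\|u\|. \tag{19}$$

By (15), $\|F^u(x)\|\le K\omega\|u\|\le b\|u\|$. In particular, $\|z^u\|\le2\|u\|$. Admissibility gives

$$\big\|z^w+\tfrac{4b}{\ell}z^u\big\|\le tb\|u\|+\tfrac{8b}{\ell}\|u\|\le tF^v(x)=-z^v,$$

and therefore $\nabla\Psi(z)=0$. It follows that

$$F^u(z)=\omega Mz^u+\eta\omega q(z^u)p-tb^2u,\qquad F^w(z)=-bz^u,\qquad F^v(z)=\varphi_j(z)-t\ell F^v(x).$$

Substituting $z^u=u-tF^u(x)$ gives (17) with

$$e=\tau t\eta\omega^2q(u)Mp-\tau\eta\omega q(z^u)p.$$

This implies (18), because $\|z^u-u\|\le K\omega\|u\|$.

It remains to examine the normal coordinates. In every block, $\|z^u-u\|\le tb\|u\|\le-z^v$, so $q(z^u)-z^v\ge q(u)$. The $u_0$-coordinate of $z$ is at least $u_0/2$. Hence $\varphi_j(z)\ge\varphi_j(x)/2$. Since $t\ell\le1/16$ and $F^v(x)\le2\varphi_j(x)$, we obtain

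$$F^v(z)\ge\varphi_j(x)/4\ge2\sqrt n\,b\|u\|\ge\sqrt n\,\|F^w(z)\|.$$

So the normal coordinates of $F(z)$ are nonnegative. □

The step sizes of Algorithm 2.1 depend on its iterates. We first treat an arbitrary list of step sizes

$$\theta=(t_k,\tau_k)_{k=0}^{N-1}\in\Theta=\big([t_-,t_+]\times[\tau_-,\tau_+]\big)^N$$

and consider the recursion

$$z_k=x_k-t_kF(x_k),\qquad x_{k+1}=P_X[x_k-\tau_kF(z_k)]. \tag{20}$$

**Lemma 4.3** *There is a point $x_0(\theta)\in X$, depending continuously on $\theta\in\Theta$, for which the sequence (20) has the following properties.*

(i) *The points $x_0,\dots,x_N$ are admissible and have norm $O(1)$. Their $u_0$-coordinates decrease strictly to the final value $1$.*

(ii) *$\|F(x_0)\|\le N^{-1/2}$ and $\|F(x_N)\|\ge\omega_J\delta_J$.*

*Proof* At step $k$, the $u_0$-coordinate is multiplied by $1-\tau_k(1-t_k/N)/N$. We choose its initial value so that its final value is $1$. It then stays between $1$ and $K$.

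In block $j$, let $\Pi_k$ be the matrix (17) for $(t_k,\tau_k)$. It is diagonal. By (15), its $l$th entry $\pi$ satisfies

$$|\pi|\ge e^{c_1b^2},\qquad |\pi-1|\le K\omega,\qquad \tfrac12\tau_-\omega Q^{1-l}\le-\arg\pi\le2\tau_+\omega Q^{1-l}.$$

Define $\bar u^k=\Pi_k^{-1}\cdots\Pi_{N-1}^{-1}\,\delta p$, with $\bar u^N=\delta p$, and write $m=N-k$. Then

$$\|\bar u^k\|\le\delta e^{-c_1b^2m},\qquad \|\bar u^k-\delta p\|\le K\omega m\delta. \tag{21}$$

We claim that

$$\langle p,\bar u^k\rangle\le(1-3\eta)\delta\quad\text{if }m\ge1/\omega. \tag{22}$$

For $m\ge1/\omega^2$, this follows from (21), because $b/\omega\to\infty$. Let $1/\omega\le m\le1/\omega^2$. We have

$$\langle p,\bar u^k\rangle=\frac{\delta}{n_j}\sum_{l=1}^{n_j}r_l\cos\psi_l,\qquad 0<r_l\le1,\qquad \tfrac12\tau_-m\omega Q^{1-l}\le\psi_l\le2\tau_+m\omega Q^{1-l}.$$

Take the least $l$ with $2\tau_+m\omega Q^{1-l}\le1$. It exists by the last relation in (15). Then $1/(KQ)\le\psi_l\le1$. Hence $\langle p,\bar u^k\rangle/\delta\le1-\eta^{2/3}/K\le1-3\eta$, which proves (22).

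We take $\bar u^0$ as the $u$-component of $x_0(\theta)$ in each block. This choice is continuous in $\theta$. Let $u^k$ be the corresponding component of $x_k$. We prove by induction on $k$ that, in every block,

$$u^k=\bar u^k\ \text{ if }m\ge1/\omega,\qquad \|u^k-\bar u^k\|\le\eta\delta/2\ \text{ otherwise}. \tag{23}$$

Suppose that (23) holds up to the index $k$. We first show that $x_k$ is admissible. For $1\le j\le J$, put $T_j=\eta_{j-1}^2/\omega_{j-1}$ and distinguish two cases.

Case 1: $m\le T_j$. If $j\ge2$, then (21) and (23), applied to block $j-1$, give $q_{j-1}\ge\eta_{j-1}\delta_{j-1}$. This also holds for $j=1$, since $u_0\ge1$. Therefore

$$\varphi_j(x_k)\ge\eta_{j-1}^2\omega_j\delta_{j-1}=b_j\delta_j/\eta_{j-1}\ge\Lambda b_j\|u_j^k\|.$$

Case 2: $m>T_j$. Since $T_j=1/(b_j\omega_j)\ge1/\omega_j$, we have $u_j^k=\bar u_j^k$. Since $b_j^2T_j=\eta_{j-1}^{-2}$ is a positive power of $N$, (21) gives $\|u_j^k\|\le N^{-2}$. On the other hand, $\varphi_j(x_k)\ge\omega_0u_0\ge1/N$.

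Thus $x_k$ is admissible. If $k<N$, Lemma 4.2 gives $u^{k+1}=\Pi_ku^k+e_k$. For $m\ge1/\omega$, the relations (18), (22) and $\omega=o(\eta)$ show that $e_k=0$. For $m<1/\omega$, (18) and (23) give $\|e_k\|\le K\eta^2\omega\delta$. At most $1/\omega$ such errors occur, and each is multiplied by at most $1/\omega$ matrices of norm at most $1+K\omega$. Hence $\|u^{k+1}-\bar u^{k+1}\|\le K\eta^2\delta\le\eta\delta/2$. This completes the induction and proves (i).

At $k=0$, Case 2 applies to every block, and $q_j=0$ for $j\ge1$ by (22). So (19) gives $\|F(x_0)\|=O(\eta_0N^{-1/2}+N^{-1})\le N^{-1/2}$. At $k=N$, (19) and (23) give $\|F(x_N)\|\ge b_J\delta_J/2\ge\omega_J\delta_J$ if $J\ge1$. If $J=0$, then $\|F(x_N)\|=\omega_0$. This proves (ii). □

We can now pass from (20) to the algorithm itself.

**Theorem 4.1** *Fix $n\ge1$, $L>0$, the parameters of Algorithm 2.1 and the sequence $\{\beta_k\}$. Let $C=R^n_+$ or $C=[0,1]^n$. For every sufficiently large $N$, there are a mapping $F$ satisfying (A1)–(A3) and a point $x_0\in C\setminus C^*$ for which the algorithm gives*

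$$\|F(x_0)\|\le DN^{-1/2},\qquad \|F(x_N)\|\ge DN^{-1200/n}.$$

*Proof* Take $F$ from Problem 1. For $\theta\in\Theta$, form the sequence of Lemma 4.3. Define a new list $\theta'$ by

$$t_k'=\beta_k\vartheta_k,\qquad \tau_k'=\gamma t_k\frac{\langle F(z_k),F(x_k)\rangle}{\|F(z_k)\|^2},$$

where $\vartheta_0=1$ and the other $\vartheta_k$ are computed from (2). By Lemma 4.3(i), $x_k\ne x_{k-1}$ and $F(x_k)\ne0$. By Lemma 4.1 and (14), $\|F(z_k)-F(x_k)\|\le\|F(x_k)\|/4$. Hence $F(z_k)\neq0$, and the quotient in $\tau_k'$ lies in $[2/3,4/3]$. Also $t_k'\in[t_-,t_+]$, as in Lemma 2.1.

Thus $\theta\mapsto\theta'$ is a continuous map of the compact convex set $\Theta$ into itself. By Brouwer's theorem it has a fixed point, and we use this list from now on. Then $z_k=x_k+\beta_kd_k$, and $\tau_k$ is the number in (4). Moreover, (14) gives

$$\langle F(z_k),F(x_k)\rangle\ge\frac{r}{L+r}a_k^2\ge\sigma\vartheta_ka_k^2.$$

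So the line search (3) accepts its first trial step.

Let $K$ bound the norms of $x_0,\dots,x_N$. Define the feasible set by requiring the coordinates in $X$ to be at least $-K$ and the normal coordinates to be nonnegative. For a cube, add the upper bounds $K$ and $2K$, respectively. The set contains the zero $0$ of $F$. By Lemma 4.2, the normal coordinates of $x_k-\tau_kF(z_k)$ are nonpositive. Therefore the projection of this point onto the feasible set equals its projection onto $X$. Consequently, (20) is exactly the sequence generated by Algorithm 2.1.

Every zero of $F$ has $u_0=0$, so $1\le D\le K$. Furthermore, $\omega_J\delta_J=N^{-\chi}$ with

$$\chi=2^{-J}+\frac58\,2^{-J/2}\sum_{j=0}^{J-1}2^{-j/2}\le3.14\cdot2^{-J/2}\le\frac{1140}{n}.$$

Both estimates now follow from Lemma 4.3(ii) for large $N$.

Finally, a translation and a dilation $F\mapsto\lambda F(\cdot/\lambda)$ turn the feasible set into $R^n_+$ or $[0,1]^n$. These changes preserve (A1)–(A3), the step sizes and the ratios $a_k/D$. □

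**Remark 4.1** Theorems 3.1 and 4.1 give $c/n\le p_n\le1200/n$. Theorem 4.1 also shows that the exponent in Corollary 3.1 has the right order: with $\epsilon=N^{-1/2}$, a residual of at most $\epsilon D$ rises to at least $\epsilon^{2400/n}D$. This is a real increase only for $n>2400$; we have not tried to optimize the numerical constant.

## 5 Conclusions

We have studied the last iterate of a spectral gradient projection method for monotone Lipschitz equations with convex constraints, without an error bound. Its residual decreases polynomially in every dimension. The worst-case exponent is of order $1/n$, and this order occurs on the orthant and on the cube. On a ball and on the whole space, the exponent is bounded below independently of $n$.

By (10), a stopping test on $\|F(x_k)\|$ is still met within $O(D^2/\epsilon^2)$ iterations for tolerance $\epsilon$. A run with a fixed budget should therefore return its best iterate. The slow problem in Theorem 4.1 depends on $N$, and we have not shown that a single problem is equally slow along infinitely many iterations. The exact value of $p_n$ also remains open.
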